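\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{A Short Analysis of the Clinching Auction for Polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polyhedral clinching auction of Goel, Mirrokni and Paes Leme sells a
divisible good, under polymatroid constraints, to players with private per-unit
values and public budgets. Their main theorem says that it is truthful,
individually rational and budget-feasible, and that it is Pareto-optimal when
the price increment is smaller than every gap between distinct values.

We give a short, self-contained proof of this theorem. It needs neither a chain
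of tight sets nor the submodular function of the remaining supply. Under the
same condition on the increment, we show that in any compact, convex,
downward-closed environment the outcome is Pareto-optimal provided that the
auction sells the largest feasible total quantity. For polymatroids, this
proviso follows in a few lines from the fact that all maximal points below a
given vector have the same sum.
\end{abstract}

\section{Introduction}

When bidders have budgets, a truthful and individually rational auction cannot
in general maximize welfare, and the usual substitute is Pareto-optimality.
Dobzinski, Lavi and Nisan~\cite{DLN} achieved it for identical items and public
budgets by adapting the clinching auction of Ausubel~\cite{Ausubel}. Goel,
Mirrokni and Paes Leme~\cite{GMP} extended the auction to every polymatroidal
environment, a class that includes sponsored search with several keywords and
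slots.

Truthfulness, individual rationality and budget feasibility are quick
consequences of the rules of their auction. The work lies in Pareto-optimality,
and the proof in~\cite{GMP} has three parts.\footnote{Statement numbers
for~\cite{GMP} and~\cite{GMP14} refer to the arXiv versions. The main theorem
of~\cite{GMP} is Theorem~3.14, and its condition on the price increment appears
in Lemma~3.13.} The first describes the remaining supply by a submodular
function, derives a formula for the clinched amounts, and follows that function
through the auction to show that everything is sold (Lemmas~3.5, 3.11
and~3.12). The second excludes trades between two players (Lemma~3.13). The
third and longest passes from two-player trades to arbitrary ones, by building
a chain of tight sets and estimating payments layer by layer (Lemma~3.8).

\medskip
{\bf Our Results and Techniques.}
We reprove the main theorem of~\cite{GMP} for the same auction, all
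polymatroids and all public budgets (Theorem~\ref{thm:main}). As there,
Pareto-optimality requires a small price increment $\epsilon$: we assume that
distinct values differ by at least $\epsilon$. Ties are allowed.

Call the amount promised to a player plus her current demand her \emph{cap}.
The proof consists of two invariants about the feasible allocations that
respect the caps:
\begin{enumerate}
\item each of them stays feasible if every player is topped up to her promise;
\item one of them sells the largest feasible total quantity.
\end{enumerate}
The first comes straight from the definition of clinching and does not need a
polymatroid. Once everything is sold, it bounds the amount that any trade can
move to the players whose values exceed a threshold, however many players take
part in the trade. Integrating over thresholds gives Pareto-optimality. There
is thus no reduction to two-player trades, and the third part of the original
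proof disappears.

The second invariant replaces the first part. To maintain it when a player's
price rises, we pick the witness that gives her the least, and observe that she
has already clinched that much. This uses only the property by which
Edmonds~\cite{Edmonds} defined polymatroids. The formula for the clinched
amounts plays no role in the argument, and we obtain it afterwards as a
by-product.

\medskip
{\bf Other Related Work.}
The closest work is~\cite{GMP} itself, from which we take several ideas, though
no results. The truncation in our Lemma~\ref{lem:pareto} comes from the proof
of its Lemma~2.1, and summation over level sets is the standard analysis of the
greedy algorithm~\cite{Edmonds}, also used in its Lemma~3.8. The vector of caps
is drawn in its Figure~1. Our Lemma~\ref{lem:join} strengthens its Lemma~3.3 by
the same coordinate-by-coordinate argument. Our Lemma~\ref{lem:level} extends
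the perturbation in its Lemma~3.13 from one pair of players to an arbitrary
direction. What we add is this extension, the observation that it makes the
structure of tight sets unnecessary, and the direct proof that everything is
sold.

A second proof appears in later work of the same authors~\cite{GMP14}, for
values that are multiples of $\epsilon$. It relates a chain of tight sets to
the prices at which players drop out, and it covers concave constraints on
payments. Hirai and Sato follow that approach for two-sided
markets~\cite{HS22}, and they also treat indivisible goods~\cite{HS25}. We do
not address these other models, nor the impossibility results of~\cite{GMP}.
For matching constraints, Fiat et al.~\cite{FLSS} prove Pareto-optimality by
excluding trading paths. For position environments with a common budget,
Devanur, Ha and Hartline~\cite{DHH} describe the outcome explicitly. Without
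budgets, ascending auctions for matroids and polymatroids are due to
Bikhchandani et al.~\cite{BVSV}.

\section{Auctions with Public Budgets}

There are $n$ players. Player $i$ has a private value $v_i>0$ per unit of a
divisible good and a public budget $B_i\in\R_+$. The \emph{environment} is a
nonempty, compact, convex, downward-closed set $P\subseteq\R^n_+$. An outcome
$(x,\pi)$ consists of an allocation and a payment vector, and it is
\emph{feasible} if $x\in P$ and $\pi\le B$. It gives player $i$ utility
$v_ix_i-\pi_i$. An auction should map reported values to feasible outcomes and
have the following properties:
\begin{itemize}
\item \emph{Individual rationality:} a player who reports her value gets
nonnegative utility.
\item \emph{Truthfulness:} whatever the others report, no report gives her more
utility than her true value.
\item \emph{Pareto-optimality:} no feasible outcome weakly increases every
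utility and the revenue $\sum_i\pi_i$, with at least one increase strict.
Payments in the competing outcome may be negative.
\end{itemize}

We write $y(S)=\sum_{i\in S}y_i$, and $y\vee y'$ for the coordinatewise
maximum. Let $s=\max_{y\in P}y([n])$. A point $y$ is \emph{full} if $y\in P$
and $y([n])=s$. For $t\ge0$, let $S_t=\{i: v_i>t\}$. We will establish
Pareto-optimality through the following sufficient condition.

\begin{lemma}\label{lem:pareto}
Let $(x,\pi)$ be a feasible outcome with $x$ full. Suppose that every $z\in P$
with $z_i\le x_i$ whenever $\pi_i=B_i$ satisfies
\begin{equation}\label{eq:level}
z(S_t)\le x(S_t)\qquad\text{for all }t\ge0.
\end{equation}
Then $(x,\pi)$ is Pareto-optimal.
\end{lemma}

\begin{proof}
Let $(x',\pi')$ be a feasible outcome that lowers neither the revenue nor any
utility. Put $z_i=\min\{x_i,x'_i\}$ if $\pi_i=B_i$, and $z_i=x'_i$ otherwise.
Then $z\in P$, and
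\[
\pi'_i-\pi_i\le v_i(z_i-x_i)\qquad\text{for all }i.
\]
Indeed, if $z_i=x'_i$ this says that the utility of $i$ is not lowered.
Otherwise $z_i=x_i$ and $\pi_i=B_i$, and it says that $\pi'_i\le B_i$. Hence
\[
0\le\sum_i(\pi'_i-\pi_i)\le\sum_i v_i(z_i-x_i)
=\int_0^\infty\bigl(z(S_t)-x(S_t)\bigr)\,dt\le0,
\]
and all these inequalities are equalities. The integrand is nonpositive and
equals $z([n])-s$ for $t<\min_i v_i$, so $z$ is full. Since $z\le x'\in P$, we
get $z=x'$. The equalities now say that the revenue and all utilities are
unchanged.
\end{proof}

\subsection{Polymatroids}

A \emph{polymatroid} is an environment of the form
$P=\{y\in\R^n_+ : y(S)\le f(S)\text{ for all }S\subseteq[n]\}$, where $f$ is
monotone and submodular and $f(\emptyset)=0$. We use one classical property,
and include its textbook proof.

\begin{fact}[Edmonds \cite{Edmonds}]\label{fact:edmonds}
Let $P$ be a polymatroid and $c\in[0,\infty]^n$. All maximal points of
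$\{y\in P: y\le c\}$ have the same sum, namely
$\min_{T\subseteq[n]}\{f(T)+c([n]\setminus T)\}$. In particular, $s=f([n])$.
\end{fact}

\begin{proof}
Let $y$ be maximal. Clearly $y([n])$ is at most the minimum. If $y(S)=f(S)$ and
$y(S')=f(S')$, then $y(S\cup S')\ge f(S)+f(S')-f(S\cap S')\ge f(S\cup S')$. So
the union $T$ of all such sets has $y(T)=f(T)$. Maximality forces $y_i=c_i$ for
$i\notin T$, and thus $y([n])=f(T)+c([n]\setminus T)$.
\end{proof}

\section{Analysis of the Clinching Auction}

We first recall the auction of~\cite{GMP}. The environment is arbitrary unless
a statement says otherwise.

\medskip
{\bf The auction.}
An increment $\epsilon>0$ is fixed independently of the reports. Player $i$ has
a price $p_i$, a promised amount $\rho_i$ and a remaining budget $\beta_i$. At
every moment her \emph{demand} $d_i$ and her \emph{cap} $c_i$ are
\[
d_i=\begin{cases}
\infty & \text{if }p_i=0,\\
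\beta_i/p_i & \text{if }0<p_i<v_i,\\
0 & \text{if }p_i\ge v_i,
\end{cases}
\qquad\qquad c_i=\rho_i+d_i .
\]

\begin{defn}[clinching \cite{GMP}]\label{def:clinch}
Let $P_{\rho,d}=\{u: 0\le u\le d,\ \rho+u\in P\}$. Player $i$ clinches the
largest amount $\delta_i$ that leaves the options of the others unchanged:
\[
\{u_{-i}:(\delta_i,u_{-i})\in P_{\rho,d}\}=\{u_{-i}:(0,u_{-i})\in P_{\rho,d}\}.
\]
\end{defn}

\begin{algorithm}[ht]
\caption{The polyhedral clinching auction of \cite{GMP}}\label{alg}
Start with $p=0$, $\rho=0$ and $\beta=B$.\\
While $d\ne0$, play a round, taking
$\hat\imath=1,2,\dots,n,1,2,\dots$ in turn:\\
\hspace*{2em}\emph{Clinching step:} compute the vector $\delta$, then set
$\rho_i\leftarrow\rho_i+\delta_i$ and
$\beta_i\leftarrow\beta_i-p_i\delta_i$ for all $i$.\\
\hspace*{2em}\emph{Price step:} set
$p_{\hat\imath}\leftarrow p_{\hat\imath}+\epsilon$.\\
Output $x=\rho$ and $\pi=B-\beta$.
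\end{algorithm}

It is convenient to work with total amounts. At the start of a clinching step
let
\[
R=\rho+P_{\rho,d}=\{y\in P:\rho\le y\le c\},
\]
and write $\rho^+=\rho+\delta$. By downward closure, the right-hand set in
Definition~\ref{def:clinch} is the whole projection of $P_{\rho,d}$. The
definition therefore reads
\begin{equation}\label{eq:clinch}
\rho_i^+=\max\{a : (a,y_{-i})\in R\text{ for every }y\in R\}.
\end{equation}
As long as $\rho\in P$, which Lemma~\ref{lem:join} will confirm, $R$ is
nonempty and compact and $a=\rho_i$ qualifies. So the maximum exists and
$0\le\delta_i\le d_i$. In particular $\beta$ stays nonnegative.

Buying $\delta_i$ at price $p_i$ lowers a finite demand by exactly $\delta_i$.
Hence \emph{a clinching step leaves the caps unchanged}. A price step changes
only $c_{\hat\imath}$, which does not increase and remains at least
$\rho_{\hat\imath}$. After at most $n\lceil\max_i v_i/\epsilon\rceil$ rounds we
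have $d=0$, that is, $\rho=c=x$. Since promises only rise and caps only fall,
$\rho\le x\le c$ throughout. Further rounds would change nothing but the
prices, so in the analysis we let the rounds continue forever.

Our first invariant says that the promises never obstruct an allocation that
respects the caps.

\begin{lemma}\label{lem:join}
At every moment, if $y\in P$ and $y\le c$, then $y\vee\rho\in P$. In
particular, taking $y=0$, we have $\rho\in P$.
\end{lemma}

\begin{proof}
This holds at the start, when $\rho=0$, and a price step only shrinks the set
of points $y$ to be checked. If it holds before a clinching step, then
$y\vee\rho\in R$. For $i=1,\dots,n$ in turn, raise the $i$th coordinate of this
point to $\rho_i^+$ if it is smaller. By~\eqref{eq:clinch} the point stays in
$R$, and it ends at $y\vee\rho^+$.
\end{proof}

The incentive properties follow by the usual argument for clinching
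auctions~\cite{Ausubel,DLN,GMP}.

\begin{lemma}\label{lem:ic}
The auction has feasible outcomes, and it is individually rational and
truthful.
\end{lemma}

\begin{proof}
We have seen that $\rho\in P$ and $\beta\ge0$. A player buys only at prices
below her report, which gives individual rationality. Now fix the other reports
and compare the runs in which $i$ reports $v_i$ and $w$. They agree until $p_i$
is at least $\min\{v_i,w\}$, and from then on she buys nothing under the lower
report. If $w>v_i$, misreporting adds only purchases at prices at least $v_i$.
If $w<v_i$, it removes only purchases at prices below $v_i$. Neither raises her
utility.
\end{proof}

\medskip
{\bf Pareto-optimality.}
We check the two hypotheses of Lemma~\ref{lem:pareto}. Only the first, that $x$
is full, needs a polymatroid.

\begin{lemma}\label{lem:full}
If $P$ is a polymatroid, then at every moment there is a full point $b\le c$.
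In particular, $x$ is full.
\end{lemma}

\begin{proof}
At the start all caps are infinite. Suppose that the claim holds at the
beginning of a round, and fix a player $i$. Among the full points $b\le c$,
choose one with $b_i$ smallest. We show that
\begin{equation}\label{eq:least}
b_i\le\rho_i^+ .
\end{equation}
We may assume $b_i\ge\rho_i$. Any $y\in R$ lies below a maximal point $b'$ of
$\{z\in P: z\le c\}$. The full point $b$ is also maximal in this set, so $b'$
is full by Fact~\ref{fact:edmonds}, and therefore $b'_i\ge b_i$. Thus
$\rho\le(b_i,y_{-i})\le b'$, which gives $(b_i,y_{-i})\in R$. As $y$ was
arbitrary, \eqref{eq:clinch} yields~\eqref{eq:least}.

Take $i=\hat\imath$. The round changes no cap other than $c_i$, and it leaves
$c_i\ge\rho_i^+\ge b_i$. So $b\le c$ still holds after the round. At the end
$b\le c=x\in P$, and hence $x$ is full.
\end{proof}

Call $v$ \emph{$\epsilon$-separated} if $|v_i-v_j|\ge\epsilon$ whenever
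$v_i\ne v_j$.

\begin{lemma}\label{lem:level}
Suppose that $v$ is $\epsilon$-separated and that the final allocation $x$ is
full. Then every $z\in P$ with $z_i\le x_i$ whenever $\pi_i=B_i$
satisfies~\eqref{eq:level}.
\end{lemma}

\begin{proof}
Fix $S=S_t$. Let $q$ be the least nonnegative multiple of $\epsilon$ with
$q\ge v_j$ for all $j\notin S$. By separation, $q<v_i$ for all $i\in S$.
Consider the moment, after $nq/\epsilon$ rounds, when all prices equal $q$.
Players outside $S$ will buy nothing more, so $\rho_j=x_j$ for $j\notin S$.

Every $i\in S$ with $\pi_i<B_i$ has $x_i<c_i$ at this moment. This is clear if
$q=0$. Otherwise, she goes on to buy $x_i-\rho_i$ units at prices at least $q$
and has money left over, so $q(x_i-\rho_i)<\beta_i=qd_i$. Every other $i\in S$
has $z_i\le x_i\le c_i$. Hence, for a small enough $\theta\in(0,1)$, the vector
\[
y_i=x_i+\theta(z_i-x_i)\quad(i\in S),\qquad\qquad y_j=0\quad(j\notin S)
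\]
satisfies $y\le c$. It lies in $P$ by convexity and downward closure.
Lemma~\ref{lem:join} gives $y\vee\rho\in P$, so
\[
s\ \ge\ y(S)+\rho([n]\setminus S)\ =\ x([n])+\theta\bigl(z(S)-x(S)\bigr).
\]
Since $x([n])=s$, we conclude that $z(S)\le x(S)$.
\end{proof}

\medskip
{\bf Computing the clinched amounts.}
The proof of Pareto-optimality is now complete. The two invariants also show
how to carry out a clinching step. The formula below is that
of~\cite[Lemma~3.5]{GMP}, written in terms of caps.

\begin{lemma}\label{lem:compute}
If $P$ is a polymatroid, then in every clinching step
\[
\rho_i^+=\min\{b_i: b\text{ full},\ b\le c\}
=f([n])-\min_{T\subseteq[n]}
\bigl\{f(T)+c\bigl([n]\setminus(T\cup\{i\})\bigr)\bigr\}.
\]
\end{lemma}

\begin{proof}
If $b\le c$ is full, then $b\vee\rho^+\in P$ by Lemma~\ref{lem:join}, which
forces $b\ge\rho^+$. With~\eqref{eq:least}, this proves the first equality. By
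Lemma~\ref{lem:full} and Fact~\ref{fact:edmonds}, every $y\in P$ with $y\le c$
lies below a full point $b\le c$. So the least $b_i$ equals
$s-\max\{y([n]\setminus\{i\}): y\in P,\ y\le c\}$. To evaluate this maximum,
apply Fact~\ref{fact:edmonds} with $c_i$ replaced by $0$.
\end{proof}

Infinite caps may be replaced by $f([n])$ in the formula, as this does not
change $\{y\in P:y\le c\}$. The minimum is then that of a real-valued
submodular function, which can be found in strongly polynomial time from a
value oracle~\cite{Schrijver}. Putting the lemmas together gives the theorem of
Goel, Mirrokni and Paes Leme.

\begin{theorem}\label{thm:main}
For every polymatroid $P$, all public budgets $B$ and every $\epsilon>0$,
Algorithm~\ref{alg} is truthful and individually rational, allocates within
$P$ and respects the budgets. Its outcome is Pareto-optimal for every
$\epsilon$-separated $v$. It stops within
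$n\lceil\max_i v_i/\epsilon\rceil$ rounds, each of which can be carried out by
$n$ submodular minimizations using a value oracle for $f$.
\end{theorem}

\begin{proof}
The first sentence is Lemma~\ref{lem:ic}. Lemmas~\ref{lem:full}
and~\ref{lem:level} supply the hypotheses of Lemma~\ref{lem:pareto}, which
gives the second. The number of rounds was bounded above, and
Lemma~\ref{lem:compute} implements each of them.
\end{proof}

\medskip
{\bf Extensions and limitations:}
Lemmas~\ref{lem:pareto} and~\ref{lem:level} hold in every environment. So for
$\epsilon$-separated values, any run that ends at a full point is
Pareto-optimal, whether or not $P$ is a polymatroid. The condition on
$\epsilon$ cannot simply be deleted from Theorem~\ref{thm:main}. In
Appendix~\ref{app:limit} we give an example, and show that for polymatroids a
nonconstructive limit of the auctions is Pareto-optimal for all positive
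values.

\appendix
\section{The role of the price increment}\label{app:limit}

{\bf A fixed increment:}
Let $P=\{y\in\R^2_+: y_1+y_2\le1\}$, $B_1=B_2=\epsilon$ and
$0<v_2<v_1<\epsilon$. Nothing is clinched in the first round, after which
player~1 has zero demand. Player~2 then clinches the whole unit at price zero.
The outcome $x'=(1,0)$, $\pi'=(v_2,-v_2)$ is a Pareto improvement.

\medskip
{\bf A vanishing increment:}
If one asks only for the existence of a mechanism, no condition on the gaps is
needed. We make no computational claim about the following mechanism.

\begin{corollary}
For every polymatroid and all public budgets, there is a mechanism with
feasible outcomes that is truthful, individually rational and Pareto-optimal on
all of $(0,\infty)^n$.
\end{corollary}

\begin{proof}
Let $(x^k(v),\pi^k(v))$ be the outcome of Algorithm~\ref{alg} with
$\epsilon=1/k$. It lies in the compact set $P\times\prod_i[0,B_i]$. Fix one
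nonprincipal ultrafilter on the positive integers, and for each $v$ let
$(x(v),\pi(v))$ be the limit along it. Feasibility, fullness, individual
rationality and truthfulness are given by weak linear inequalities between
outcomes, so they pass to the limit.

Fix $v$, let $E=\{i:\pi_i=B_i\}$, and take $z\in P$ with $z_i\le x_i$ on $E$.
Put $z^k_i=\min\{z_i,x^k_i\}$ for $i\in E$ and $z^k_i=z_i$ otherwise. Then
$z^k\in P$, and $z^k$ tends to $z$ along the ultrafilter. For all $k$ in some
member of the ultrafilter, $v$ is $(1/k)$-separated and $\pi^k_i<B_i$ for every
$i\notin E$. For these $k$, Lemma~\ref{lem:level} gives
$z^k(S_t)\le x^k(S_t)$ for all $t\ge0$. In the limit we
obtain~\eqref{eq:level}, and Lemma~\ref{lem:pareto} applies.
\end{proof}

\end{document}
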